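# Decoding Martingales Across Generations: A Sharp Birthday Law for Hidden Logit Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

The cumulative prediction error of an autoregressive language model is a martingale, and its second moment has been proposed as a model fingerprint. This martingale is the score of a logit bias, the modification used by green-list watermarks and by Gaussian output-bias watermarks. We determine how many texts are needed to detect such a bias without knowing its key.

Let the key have $d$ independent coordinates with arbitrary distributions. If the key holder has constant advantage from one text, an observer without the key has constant advantage from $O(\sqrt{d\log d})$ texts. This holds for every model, text length and bias strength, and it is optimal, including the logarithm. For green lists that the key holder detects at false-positive rate $e^{-I}$, the optimal worst-case number is $\Theta(\sqrt{d/I})$, and the observer nearly matches the key holder's power. The proofs rest on a correlation inequality: a text cannot reveal relations among key coordinates without revealing comparably much about individual coordinates.

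## 1 Introduction

Zhu et al. (2026) study the process $M_t=\sum_{s\le t}(w_s-g_s)$, where $w_s$ is the indicator vector of the sampled token and $g_s$ is the predictive distribution. They show that it is a martingale and that, at the stopping time $\tau$,
$$\mathbb E\|M_\tau\|^2=\mathbb E\sum_{t\le\tau}\bigl(1-p(y_t\mid y_{<t})\bigr).$$
They suggest text detection and model identification as applications, but give no guarantee for either.

The deviation that $M_\tau$ measures can be identified exactly. It is the gradient of the log-likelihood with respect to a vector added to the logits. A secret random vector of this kind is also a standard watermark. This leads to a precise form of the fingerprinting question: *how many ordinary generations expose a hidden logit bias?*

For independent tokens, collision counting suggests about $\sqrt d$. An autoregressive model, however, chooses each distribution after seeing tokens that already depend on the key. Its output might then carry only relations among key coordinates, in which case collisions would not help.

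For general keyed generators this does happen. Suppose a text displays a random subset of $d$ uniform key bits and their parity, while unmarked text displays a fair bit instead. The key holder has advantage $1/2$ from one text. Without the key, $k$ texts give advantage at most $2^{k-d}$.

We show that no autoregressive model can make an independent logit bias behave this way. Our contributions are as follows.

- **A universal birthday law.** The key is worth at most a factor $O(\sqrt{d\log d})$ in the number of texts, with no entropy, mixing or moment assumption (Theorem 6).
- **A refined law for green lists.** Here $O(1+\sqrt{d/I})$ texts recover nearly all the power of any keyed detector of level $e^{-I}$ (Theorem 7).
- **Optimality.** Both rates are attained (Theorem 8).
- **A correlation inequality.** The dependence that a text creates among key coordinates is controlled by the squared norm of a nonlinear version of the decoding martingale (Theorem 3).

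## 2 Related Work

**Logit-Bias Watermarks.** Kirchenbauer et al. (2023) and Zhao et al. (2024) bias a random green list. Christ et al. (2024) add independent Gaussians to the output biases. Their guarantees concern the key holder. They handle feedback from the key through fresh lists, a homophily condition, or an independence assumption. We allow arbitrary feedback.

**Detection Without the Key.** Tang et al. (2023) give tests that use a reference model or logits. Gloaguen et al. (2025) give practical tests based on crafted prompts and a statistical model of the logits. Liu and Sakzad (2026) find a birthday threshold for a particular pseudorandom code, and arXiv:2612.40475 studies a table-based scheme. Some knowledge of the base model is necessary for identification (arXiv:2612.35509). We know of no earlier sharp bound that holds for all autoregressive models.

**Distribution Testing.** Square-root rates are classical for independent discrete observations (Paninski 2008). Our final statistic belongs to the family of inner-product mean tests (Chen and Qin 2010). Price et al. (2026) estimate total variation between autoregressive models using prefix queries. Our observer sees only complete generations.

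**Correlation Inequalities.** We use total positivity (Fortuin et al. 1971; Karlin and Rinott 1980). The principle that covariances control dependence among associated variables goes back to Newman (1980). The monotonicity argument behind (4) follows Grimmett and Piza (1997). Conditioning on the coordinatewise maximum and minimum of two copies is also a standard device in this area.

## 3 Preliminaries

We write $\mathrm{TV}$ for total variation and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Then $\mathrm{TV}^2\le H^2\le 2\,\mathrm{TV}$, and $H^2$ is subadditive over products. For a finite partition $\mathcal Q$, $H_{\mathcal Q}$ is the Hellinger distance between the induced laws on its cells. "Increasing" means coordinatewise nondecreasing.

**Definition 1 (Total Positivity).** A positive function $p$ on $(0,1)^d$ or $\{0,1\}^d$ is MTP₂ if $p(u)p(u')\le p(u\vee u')p(u\wedge u')$ for all $u,u'$. A law is MTP₂ if its density is.

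This property is preserved by products, and every positive function of one coordinate has it.

**Theorem 1 (Fortuin et al. 1971; Karlin and Rinott 1980; Strassen 1965).** *Let $\nu$ be MTP₂.*

1. *Bounded increasing functions have nonnegative covariance under $\nu$ (the FKG inequality).*
2. *Their conditional expectations given any set of coordinates are increasing.*
3. *If $d\mu/d\nu$ is bounded and increasing, there is a coupling of $U\sim\nu$ and $U^+\sim\mu$ with $U\le U^+$.*

## 4 Theoretical Analysis

We first derive two shape properties of the likelihood from the decoding martingale. We then show that they force information about the key to appear in a short vector. Finally, we correlate this vector across generations. All proofs are in Appendix A.

### 4.1 Notations

The vocabulary $\mathcal V$ is finite. Generation stops at [EOS] or at a finite maximum length. The base model $g(v\mid y_{<t})$ is arbitrary, and we discard texts to which it gives probability zero.

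**Biased Model** ($P_\theta$). Each prefix and token has a label $\iota(y_{<t},v)\in\{1,\dots,d\}$ and a strength $a(y_{<t},v)\ge0$. A key $\theta\in\mathbb R^d$ defines
$$g^\theta(v\mid y_{<t})\propto g(v\mid y_{<t})\exp\bigl(a(y_{<t},v)\,\theta_{\iota(y_{<t},v)}\bigr).$$
The law of the text $Y$ is $P_\theta$. The plain logit bias has $\iota=v$, $a=1$ and $d=|\mathcal V|$. General labels cover context hashing, and general strengths cover adaptive watermark strength. A random prompt is an initial segment with $a=0$.

**Random Key.** The coordinates of $\theta$ are independent. We write $\theta_i=T_i(U_i)$, where $T_i$ is a quantile function and the $U_i$ are independent with uniform law $\lambda$ on $(0,1)$. For $\gamma\in(0,1)$ put $b_i=\mathbb I\{U_i>1-\gamma\}$. The key is a *green list of fraction $\gamma$* if each $\theta_i$ is a function of $b_i$.

**Advantages.** With and without the key, the optimal advantages are
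$$\mathrm{Adv}_{\rm key}=\mathbb E\,\mathrm{TV}(P_\theta,P_0),\qquad \mathrm{Adv}_k=\mathrm{TV}\bigl(\mathbb E P_\theta^{\otimes k},P_0^{\otimes k}\bigr).$$
Thus the observer knows the base model and the scheme, including the law of the key. Put $\bar P=\mathbb E P_\theta$. Unless indicated otherwise, probabilities refer to a random key and $Y\sim P_\theta$.

**Posterior Movement** ($m$). Let $\nu$ be the law of $U$ given $Y$, with marginals $\nu_i$. Set $m=\mathbb E_\nu b-\gamma\mathbf 1$.

**Posterior Dependence** ($\mathcal D$). Fix $i$. For a law $\mu$ on $(0,1)^d$, let $\alpha_u$ be the conditional law of coordinate $i$ given the other coordinates $u_{-i}$. With $U,U'$ independent from $\mu$, define
$$\mathcal D_i(\mu)=\mathbb E\,\mathrm{TV}(\alpha_U,\alpha_{U'}),\qquad \mathcal D=\sum_i\mathcal D_i(\nu).$$

Constants $c,C>0$ may change between lines. They are absolute unless a dependence is stated.

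### 4.2 The Decoding Martingale and the Shape of the Likelihood

For the plain logit bias, $\nabla\log P_\theta(Y)|_{\theta=0}=M_\tau$. If $\theta=\delta b$, then for a fixed text $m=\delta\gamma(1-\gamma)M_\tau+O(\delta^2)$. The posterior martingale ending at $m$ therefore extends the decoding martingale to biases of any size.

The identity of Zhu et al. uses the trace of the predictable covariance $\sum_t(\operatorname{diag}g_t-g_tg_t^\top)$. We use instead that this matrix is positive semidefinite with nonpositive off-diagonal entries.

**Theorem 2.** *For every text $y$, the function $\log P_\theta(y)$ is concave in $\theta$, and the posterior $\nu$ is MTP₂.*

### 4.3 Movement of the Martingale Controls Dependence

The next theorem rules out the behavior of the parity example.

**Theorem 3.** *The following hold for every biased model.*

*(a) Let $W=\langle b-\gamma\mathbf 1,m\rangle-\|m\|^2$ and $\zeta=(|W|-\|m\|^2/2)_+$. Then $\Pr(\zeta>z)\le2e^{-z/32}$ for $z\ge0$.*

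*(b) For a green list, $\Pr\bigl(\mathcal D>C(\|m\|^2+z)\bigr)\le e^{-z}$ for $z\ge0$.*

*(c) For every independent key, with $\gamma=1/2$,*
$$\mathbb E\min(1,\mathcal D)\le C\,\mathbb E\min(1,\|m\|^2).$$

Part (c) controls dependence at every resolution using only one bit per coordinate. Information could still hide in the fine structure of a single coordinate. Concavity excludes this.

**Theorem 4.** *For every increasing $T:(0,1)\to\mathbb R$ and integer $L\ge2$, there is a partition $\mathcal Q$ of $(0,1)$ into at most $5L$ intervals with the following property. Every law $\alpha$ with density $e^{\varphi\circ T}$, where $\varphi:\mathbb R\to\mathbb R$ is concave, satisfies*
$$H^2(\alpha,\lambda)\le C\bigl(H^2_{\mathcal Q}(\alpha,\lambda)+2^{-L}\bigr).$$

### 4.4 Correlation Across Generations

Generations that are correlated with the same key are correlated with each other. The following form of this principle needs no covariance assumption under $P_\theta$.

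**Theorem 5.** *Let $f(U)\in\mathbb R^N$ satisfy $\mathbb Ef=0$ and $\mathbb Eff^\top\preceq\mathrm{Id}$. Let $\psi(Y)\in\mathbb R^N$ satisfy $\|\psi\|\le1$, and put*
$$B(U)=\langle f(U),\ \mathbb E_{P_\theta}\psi-\mathbb E_{P_0}\psi\rangle.$$
*For $\rho,\eta>0$ there is a keyless test on at most $C_\eta(1+\sqrt N/\rho+\sqrt N/\rho^2)$ texts with false-positive rate at most $\eta$. Outside a set of $U$ of probability $\eta$, it rejects with probability at least $1-\eta$ whenever $B(U)\ge\rho$.*

### 4.5 The Birthday Law

We can now state the main result.

**Theorem 6.** *For every $\Delta>0$ there are $c_\Delta,C_\Delta>0$ such that, for every biased model and every key with $d\ge2$ independent coordinates,*
$$\mathrm{Adv}_{\rm key}\ge\Delta\quad\Longrightarrow\quad \mathrm{Adv}_k\ge c_\Delta\ \text{ for all }k\ge C_\Delta\sqrt{d\log d}.$$

A concatenation of $r$ independent generations is again a biased model with the same $d$. Hence, if the key holder needs $r$ texts, the observer needs $O(r\sqrt{d\log d})$.

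For green lists, a stronger watermark is exposed sooner and almost no power is lost.

**Theorem 7.** *For $\gamma,\eta\in(0,1)$ there is $C=C_{\gamma,\eta}$ with the following property. Suppose a green list of fraction $\gamma$ has a keyed single-text detector with false-positive rate at most $e^{-I}$ under $P_0$ and miss probability at most $\beta$, both averaged over the key. If $I\ge C$, then*
$$\mathrm{Adv}_k\ge1-\beta-\eta\quad\text{for all }k\ge C\bigl(1+\sqrt{d/I}\bigr).$$

Neither rate can be improved.

**Theorem 8.** *(a) For all large $d$ there is a biased model with an independent key such that $\mathrm{Adv}_{\rm key}\ge1/2$ and $\mathrm{Adv}_k\le Ck/\sqrt{d\log d}$ for every $k$.*

*(b) Fix $\gamma\in(0,1)$ and $\delta>0$, and let $1\le I\le c_{\gamma,\delta}\,d$. There is a model with a random prompt and plain logit bias $\theta=\delta b$ whose keyed errors are both at most $e^{-I}$, while $\mathrm{Adv}_k\le C_{\gamma,\delta}\,k^2I/d$.*

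## 5 Conclusion and Discussion

Correlating decoding statistics across generations gives a minimax-optimal test for independent logit biases. However a model uses its context, it cannot hide such a bias beyond the scale $\sqrt{d\log d}$. General keyed generators can hide for order $d$ texts.

The results have several limits. They concern sample complexity, and we do not claim that the posteriors can be computed efficiently. Theorem 6 gives a constant advantage; nearly full power is proved only for green lists. The example in Theorem 8(a) uses context-dependent strengths. Keys with dependent coordinates remain open.

## References

- Chen, S. X., and Qin, Y.-L. 2010. A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* 38.
- Christ, M., Gunn, S., Malkin, T., and Raykova, M. 2024. Provably robust watermarks for open-source language models. arXiv:2410.18861.
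- Fortuin, C., Kasteleyn, P., and Ginibre, J. 1971. Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.* 22.
- Gloaguen, T., Jovanović, N., Staab, R., and Vechev, M. 2025. Black-box detection of language model watermarks. arXiv:2405.20777.
- Grimmett, G., and Piza, M. 1997. Decay of correlations in random-cluster models. *Comm. Math. Phys.* 189.
- Karlin, S., and Rinott, Y. 1980. Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Anal.* 10.
- *Keyless detection and effective-key recovery in a table-based LLM watermark.* arXiv:2612.40475.
- Kirchenbauer, J., et al. 2023. A watermark for large language models. *ICML*.
- Liu, S., and Sakzad, A. 2026. Concrete cryptanalysis of the permuted Reed–Solomon pseudorandom code for LLM watermarking. arXiv:2611.39688.
- Newman, C. 1980. Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* 74.
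- Paninski, L. 2008. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory* 54.
- Price, E., Tian, K., Xun, Z., and Zhu, Y. 2026. Total variation distance estimation in autoregressive models. arXiv:2607.19510.
- *Signals and limits of black-box text watermark detection.* arXiv:2612.35509.
- Strassen, V. 1965. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36.
- Tang, L., Uberti, G., and Shlomi, T. 2023. Baselines for identifying watermarked large language models. arXiv:2305.18456.
- Zhao, X., Ananth, P., Li, L., and Wang, Y.-X. 2024. Provable robust watermarking for AI-generated text. *ICLR*.
- Zhu, X., et al. 2026. Autoregressive decoding as a martingale: characterizing the stochastic dynamics of LLM generation. arXiv, October 2026.

## A Proof

### Proof of Theorem 2

At step $t$, let $X=a(y_{<t},v)\,e_{\iota(y_{<t},v)}$ with $v\sim g^\theta(\cdot\mid y_{<t})$. The Hessian of $\log g^\theta(y_t\mid y_{<t})$ is $-\operatorname{Cov}(X)$, which gives concavity.

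The vector $X$ is nonnegative and has at most one nonzero coordinate. Each off-diagonal Hessian entry is therefore $\mathbb EX_i\,\mathbb EX_j\ge0$, so $\log P_\theta(y)$ is supermodular. Composition with the increasing maps $T_i$ preserves supermodularity. The density of $\nu$ is proportional to $P_{\theta(u)}(y)$, so it is MTP₂. ∎

### Proof of Theorem 3

**Step 1: an exponential inequality.** For $s\in\mathbb R^d$ let $\nu^s\propto e^{\langle s,b\rangle}\nu$, and define
$$\Gamma(s)=\log\mathbb E_\nu e^{\langle s,b\rangle}-\sum_i\log\mathbb E_\nu e^{s_ib_i},\qquad G(t)=\Gamma(t\mathbf 1)+\Gamma(-t\mathbf 1).$$
We have $\partial_i\Gamma(s)=\nu^s(b_i=1)-\nu^{s_ie_i}(b_i=1)$. By FKG, this is nonnegative for $s\ge0$ and nonpositive for $s\le0$. On each of these two orthants, $\Gamma$ is thus nonnegative and increasing in every $|s_i|$.

For $0\le t\le1/4$, put
$$Z^\pm=\mathbb E_\nu\prod_i\bigl(1\pm2t(b_i-\gamma)\bigr).$$
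Independence of the key gives $\mathbb EZ^\pm=1$. Each factor is proportional to $e^{\pm t^\pm b_i}$ for a number $t^\pm\ge2t/(1+2t)\ge t$. Hence $Z^\pm=e^{\Gamma(\pm t^\pm\mathbf 1)}\prod_i(1\pm2tm_i)$, and
$$Z^+Z^-\ge e^{G(t)}\prod_i(1-4t^2m_i^2)\ge e^{G(t)-6t^2\|m\|^2}.$$
Since $\mathbb E\sqrt{Z^+Z^-}\le1$,
$$\mathbb E\exp\bigl(G(t)/2-3t^2\|m\|^2\bigr)\le1.\tag{1}$$

**Step 2: proof of (a).** Let $|s_i|\le t/2$ for all $i$. Split $s$ into positive and negative parts. Cauchy–Schwarz, the monotonicity of $\Gamma$ and Hoeffding's lemma give
$$\mathbb E_\nu e^{\langle s,\,b-\mathbb E_\nu b\rangle}\le\exp\bigl(G(t)/2+\|s\|^2/4\bigr).\tag{2}$$
Take $s=\pm tm/2$. Then (1) and (2) yield $\mathbb E\exp(\pm tW/2-4t^2\|m\|^2)\le1$. Markov's inequality with $t=1/16$ proves (a).

**Step 3: dependence and covariance.** Consider a law on $(0,1)$ under which the threshold bit $b$ has mean $r\in[\kappa,1-\kappa]$. Every integrable increasing $\phi$ satisfies
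$$\tfrac12\mathbb E|\phi-\mathbb E\phi|\le\kappa^{-1}\operatorname{Cov}(\phi,b).\tag{3}$$
Indeed, for the indicator of an upper interval of mass $p$, the left side is $p(1-p)$ and the covariance is $\min(p,r)-pr\ge\kappa p(1-p)$. Integrating over the level sets of $\phi$ gives (3).

Next, let $\xi$ have an MTP₂ law on $\{0,1\}^d$, and put $q=\Pr(\xi_i=1\mid\xi_{-i})$. Both $\mathbb I\{q>z\}$ and $\sum_{j\ne i}\xi_j-\mathbb I\{q>z\}$ are increasing. Apply FKG to them and integrate over $z\in[0,1]$. For an independent copy $q'$, this gives
$$\mathbb E|q-q'|\le2\sum_{j\ne i}\operatorname{Cov}(\xi_i,\xi_j).\tag{4}$$

Call an MTP₂ law $\mu$ on $(0,1)^d$ *binary* if its density depends only on $b$. Call it *balanced* if $\mu(b_j=1)\in[1/4,3/4]$ for all $j$. We claim that in either case
$$\mathcal D_i(\mu)\le128\sum_{j\ne i}\operatorname{Cov}_\mu(b_i,b_j).\tag{5}$$
The binary case follows from (4) with $\xi=b$.

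In the balanced case, draw $U,U'$ independently from $\mu$. Put $\xi_j=\mathbb I\{U_j>U_j'\}$ and $\mathcal G=\sigma(U\wedge U',U\vee U')$. Given $\mathcal G$, the law of $\xi$ is proportional to the product of the densities at $U$ and at $U'$. Both factors are MTP₂ in $\xi$. By symmetry, every $\xi_j$ has conditional mean $1/2$.

Let $q=\Pr(\xi_i=1\mid\mathcal G,\xi_{-i})$. Integrating over the unordered pair $\{U_i,U_i'\}$ gives
$$\mathbb E\bigl[|2q-1|\,\big|\,U_{-i},U'_{-i}\bigr]=\mathrm{TV}(\alpha_U\otimes\alpha_{U'},\ \alpha_{U'}\otimes\alpha_U)\ge\mathrm{TV}(\alpha_U,\alpha_{U'}).$$
Jensen's inequality and (4), applied given $\mathcal G$, therefore yield
$$\mathcal D_i(\mu)\le4\sum_{j\ne i}\operatorname{Cov}(\xi_i,\xi_j).$$

Write $K(x,x')=\operatorname{Cov}(\mathbb I\{U_i>x\},\mathbb I\{U_j>x'\})$. Decompose $\operatorname{Cov}(\xi_i,\xi_j)$ by conditioning on $U'$. Both terms in the law of total covariance are averages of $K$, so $\operatorname{Cov}(\xi_i,\xi_j)\le2\sup K$.

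For any event $S$ we have $\operatorname{Cov}(\phi,\mathbb I_S)\le\frac12\mathbb E|\phi-\mathbb E\phi|$. Apply (3) first to the increasing function $\Pr(U_i>x\mid U_j)$ and then to $\Pr(b_j=1\mid U_i)$. This gives
$$K(x,x')\le4\operatorname{Cov}(\mathbb I\{U_i>x\},b_j)\le16\operatorname{Cov}(b_i,b_j),$$
which proves (5).

**Step 4: a lower bound on $G$.** Fix $i$. Let $\mu_t\propto\exp(t\sum_{j\ne i}b_j)\,\nu$ and $r_i(t)=\mu_t(b_i=1)$. The conditional laws $\alpha_u$ do not depend on $t$. Suppose that $\mu_t$ is binary, or that it is balanced for all $t\in[0,1/8]$. On this interval, (5) reads
$$\mathcal D_i(\mu_t)\le128\,r_i'(t).$$

Couple $U\sim\nu$ and $U^+\sim\mu_t$ with $U\le U^+$. The ratio $d\alpha_U/d\alpha_{U^+}$ is decreasing. Thus $\alpha_{U^+}(b_i=1)-\alpha_U(b_i=1)$ is nonnegative, and its mean is $r_i(t)-r_i(0)$.

In the binary case this difference equals $\mathrm{TV}(\alpha_U,\alpha_{U^+})$. In the balanced case, $\alpha_{U^+}(b_i=1)\in[1/8,7/8]$ except with probability at most $8\mathcal D_i(\mu_t)$. When it lies in this range, apply (3) under $\alpha_{U^+}$ to $\phi=-d\alpha_U/d\alpha_{U^+}$. The total variation is then at most eight times the difference.

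In both cases the triangle inequality gives
$$\mathcal D_i(\nu)\le\mathcal D_i(\mu_t)+2\,\mathbb E\,\mathrm{TV}(\alpha_U,\alpha_{U^+})\le C\bigl(r_i'(t)+r_i(t)-r_i(0)\bigr).$$
Since $r_i$ is increasing, integration over $[0,1/8]$ gives $\mathcal D_i(\nu)\le C(r_i(1/8)-r_i(0))$.

The map $\sigma_t(r)=re^t/(1-r+re^t)$ has derivative at least $e^{-t}$ in $r$. For $t\in[1/8,1/4]$, therefore,
$$\partial_i\Gamma(t\mathbf 1)=\sigma_t(r_i(t))-\sigma_t(r_i(0))\ge c\,\mathcal D_i(\nu).$$
If our supposition holds for every $i$, summing and integrating gives
$$G(1/4)\ge c\,\mathcal D.\tag{6}$$

**Step 5: proof of (b) and (c).** For a green list every $\mu_t$ is binary. Part (b) follows from (1), (6) and Markov's inequality.

Now let $\gamma=1/2$ and $\|m\|\le1/8$. For $t\le1/8$, FKG gives
$$3/8\le\mu_t(b_j=1)\le\nu^{\mathbf 1/8}(b_j=1).$$
If the last quantity is at most $3/4$ for all $j$, then (6) holds. Otherwise, since $\sigma_t(r)\le r+t/4$, some $j$ satisfies
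$$\partial_j\Gamma(t\mathbf 1)\ge\tfrac34-\tfrac58-\tfrac1{16}=\tfrac1{16}\qquad(1/8\le t\le1/4),$$
and so $G(1/4)\ge1/128$. In either case $G(1/4)\ge c\min(1,\mathcal D)$.

Substitute this in (1), using $G\ge0$ and $e^x\ge1+x$:
$$\mathbb E\bigl[\min(1,\mathcal D);\ \|m\|\le1/8\bigr]\le C\,\mathbb E\bigl(1-e^{-3\|m\|^2/16}\bigr).$$
Finally, $\Pr(\|m\|>1/8)\le64\,\mathbb E\min(1,\|m\|^2)$. This proves (c). ∎

### Proof of Theorem 4

For $w\in\{2^{-2},\dots,2^{-L}\}$, put $z_w=(T(w)+T(1-w))/2$. Choose $x_w\in[w,1-w]$ such that $T\le z_w$ to its left and $T\ge z_w$ to its right. Consider the four intervals
$$(0,w),\quad(1-w,1),\quad(x_w-w,x_w),\quad(x_w,x_w+w).$$
Let $S_w$ be the closure of their union. Let $\mathcal Q$ be generated by all these intervals, ignoring endpoints. Write $h=\varphi\circ T$.

*Claim.* For $y>0$, either $\{|h|\ge y\}\subseteq S_w$, or one of the four intervals has $h\ge y/3$ throughout or $h\le-y/3$ throughout.

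To prove it, let $x\notin S_w$ satisfy $|h(x)|\ge y$. If $\varphi\le-y/3$ at some point of $[T(w),T(1-w)]$, concavity gives the same bound on a half-line starting there. One of the first two intervals then works.

Otherwise $h(x)\ge y$. The midpoint $z_w$ is a convex combination of $T(x)$, with weight at least $1/2$, and an endpoint of $[T(w),T(1-w)]$. Hence $\varphi(z_w)\ge y/2-y/6=y/3$, and $\varphi\ge y/3$ between $z_w$ and $T(x)$. Since $|x-x_w|>w$, one of the last two intervals works. This proves the claim.

Let $e^{\bar h}$ be the cellwise average of $e^h$, and put $\beta(y)=\lambda(|\bar h|\ge y/3)$. If $\beta(y)<1/4$, choose the least allowed $w>\beta(y)$. The second alternative of the claim is then impossible. So $\{|h|\ge y\}$ lies in a union of cells $S(y)$ with
$$\lambda(S(y))\le8\beta(y)+4\cdot2^{-L}.$$
If $\beta(y)\ge1/4$, the same holds with $S(y)=(0,1)$.

Write $\bar H=H_{\mathcal Q}(\alpha,\lambda)$. Integrating the last bound against $2y\,dy$ on $(0,1)$ gives
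$$\int\min(1,h^2)\le8\int\min(1,9\bar h^2)+4\cdot2^{-L}\le C(\bar H^2+2^{-L}).$$
Also $\beta(1)\le C\bar H^2$, so
$$\alpha(h\ge1)\le\int_{S(1)}e^{\bar h}\le2\bar H^2+2\lambda(S(1))\le C(\bar H^2+2^{-L}).$$
The theorem follows from $(e^{h/2}-1)^2\le\min(1,h^2)+e^h\,\mathbb I\{h\ge1\}$. ∎

### Proof of Theorem 5

Put $\Sigma=\operatorname{Cov}_{P_0}(\psi)+\mathrm{Id}/N$ and $Z=\Sigma^{-1/2}(\psi-\mathbb E_{P_0}\psi)$. Then $\|Z\|^2\le4N$. Under $P_0$, the vector $Z$ is centered with covariance at most $\mathrm{Id}$.

We have $\mathbb Ef^\top\Sigma f\le\operatorname{tr}\Sigma\le2$, so $f^\top\Sigma f\le2/\eta$ outside a set of probability $\eta$. For such $U$, Cauchy–Schwarz shows that $B(U)\ge\rho$ implies
$$\|\mathbb E_{P_\theta}Z\|^2\ge s^2:=\eta\rho^2/2.$$

Let $X,X'$ be the sums of $Z$ over two independent batches of $k$ texts, and put $S=\langle X,X'\rangle$. Under $P_0$, $\mathbb ES^2\le k^2N$.

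Now fix $U$ as above and take expectations under $P_\theta$. Put $R=\mathbb EXX^\top$ and $\sigma^2=\mathbb ES^2=\operatorname{tr}R^2$. Then $\sigma\ge\mathbb ES\ge k^2s^2$, and $k\,\mathbb EZZ^\top\preceq R$.

For i.i.d. vectors $V_l$, centering and expanding gives
$$\mathbb E\Bigl\|\sum_{l\le k}V_l\Bigr\|^4\le C\Bigl(\mathbb E\Bigl\|\sum_{l\le k}V_l\Bigr\|^2\Bigr)^2+Ck\,\mathbb E\|V_1\|^4.$$
Apply this to $S$ given $X'$. Then apply it to $R^{1/2}X'$, and to $\langle Z,X'\rangle$ given $Z$. With $Z'$ an independent copy of $Z$,
$$\begin{aligned}\mathbb ES^4&\le C\bigl(\sigma^4+k\,\mathbb E(Z^\top RZ)^2+k^2\,\mathbb E\langle Z,Z'\rangle^4\bigr)\\&\le C(\sigma^4+4N\sigma^3+16N^2\sigma^2).\end{aligned}$$

Take $k\ge C(\sqrt N/s+\sqrt N/s^2)$. Then $\sigma\ge4N$, and Paley–Zygmund gives $\Pr(|S|\ge k^2s^2/2)\ge c_0$ for an absolute $c_0>0$. Under $P_0$ this event has probability at most $4N/(k^2s^4)\le c_0/2$. Repeat on $O(1+\log(1/\eta))$ pairs of batches, and reject if its frequency exceeds $3c_0/4$. ∎

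### Proof of Theorem 6

Take $\gamma=1/2$. If $\mathrm{TV}(\bar P,P_0)\ge\Delta/2$, one text suffices. Otherwise
$$\mathbb E\,\mathrm{TV}(\nu,\lambda^d)=\mathbb E\,\mathrm{TV}(P_\theta,\bar P)\ge\Delta/2,$$
so $H(\nu,\lambda^d)\ge\Delta/4$ with probability at least $\Delta/4$.

**Step 1: reduction to coarse marginals.** Given $Y$, construct $U\sim\nu$ and $\tilde U\sim\bigotimes_i\nu_i$ one coordinate at a time, maximally coupling $\nu(U_i\in\cdot\mid U_{<i})$ with $\nu_i$. By convexity of total variation,
$$\mathbb E\bigl[\#\{i:U_i\ne\tilde U_i\}\,\big|\,Y\bigr]\le\mathcal D.\tag{7}$$
In particular $\mathrm{TV}(\nu,\bigotimes_i\nu_i)\le\mathcal D$.

Let $\mathcal Q_i$ be the partition of Theorem 4 for $T_i$. It does not depend on $Y$. Put $\mathcal H=\sum_iH^2_{\mathcal Q_i}(\nu_i,\lambda)$.

For each $i$, some conditional law $\alpha_u$ is within total variation $\mathcal D_i(\nu)$ of $\nu_i$. By Theorem 2, Theorem 4 applies to this $\alpha_u$. The triangle inequality and subadditivity now give
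$$H^2(\nu,\lambda^d)\le C(\mathcal H+\mathcal D+d\,2^{-L}).$$
Choose $L=O_\Delta(\log d)$ with $Cd\,2^{-L}\le\Delta^2/32$. Then, for some $c_1=c_1(\Delta)\in(0,1/2)$,
$$\Pr(\mathcal H+\mathcal D\ge2c_1)\ge2c_1.\tag{8}$$

**Step 2: a statistic correlated with the key.** We construct $f,\psi$ as in Theorem 5, with $N\le5Ld$. The variable $A=\langle f(U),\psi(Y)\rangle$ and an auxiliary variable $A'$ will satisfy
$$\mathbb EA\ge c_\Delta,\qquad\mathbb EA'^2\le C_\Delta,\qquad\mathbb E|A-A'|\le\tfrac14\mathbb EA.\tag{9}$$
By Theorem 3(c), there is $\varepsilon=\varepsilon(\Delta)>0$ such that $\mathbb E\min(1,\|m\|^2)<2\varepsilon$ implies $\Pr(\mathcal D>c_1/8)\le c_1$.

*Case 1: $\mathbb E\min(1,\|m\|^2)\ge2\varepsilon$.* The event $E=\{\|m\|^2\ge\varepsilon\}$ has probability at least $\varepsilon$. Take
$$f=b-\gamma\mathbf 1,\qquad\psi=\mathbb I_E\sqrt\varepsilon\,m/\|m\|^2.$$
Then $A=\sqrt\varepsilon\,\mathbb I_E(1+W/\|m\|^2)$. Since $\mathbb E[W\mid Y]=0$, its mean is at least $\varepsilon^{3/2}$. Theorem 3(a) bounds its second moment, so (9) holds with $A'=A$.

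*Case 2: otherwise.* By (8), the event $E=\{\mathcal H\ge c_1,\ \mathcal D\le c_1/8\}$ has probability at least $c_1$. Let $\ell_i$ be the density of $\nu_i$ averaged over the cells of $\mathcal Q_i$. Put
$$\phi_i=\frac{\ell_i-1}{\ell_i+1},\qquad J=\sum_i\int\phi_i(\ell_i-1)\,d\lambda=\sum_i\int\phi_i^2(1+\ell_i)\,d\lambda.$$
Then $|\phi_i|\le1$ and $J\ge\mathcal H$. Define
$$A=\mathbb I_E\,\frac{c_1}{J}\sum_i\Bigl(\phi_i(U_i)-\int\phi_i\,d\lambda\Bigr).$$

Let $f$ list, for each $i$, an orthonormal basis of the mean-zero $\mathcal Q_i$-measurable functions of $U_i$. For fixed $Y\in E$, the variance of $A$ under $\lambda^d$ is at most $c_1^2/J\le1$. Thus $A=\langle f,\psi(Y)\rangle$ with $\|\psi\|\le1$.

Let $A'$ be the same expression evaluated at $\tilde U$. Using the independence of its coordinates given $Y$, and (7), we obtain
$$\mathbb E[A\mid Y]=c_1\mathbb I_E,\qquad\mathbb E[A'^2\mid Y]\le c_1^2+c_1,\qquad\mathbb E\bigl[|A-A'|\,\big|\,Y\bigr]\le2\mathcal D\,\mathbb I_E\le\tfrac{c_1}4\mathbb I_E.$$
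This proves (9).

**Step 3: the test.** Put $\rho=\mathbb EA/4$. The variable
$$B=\mathbb E[A\mid U]-\langle f,\mathbb E_{P_0}\psi\rangle$$
has mean $4\rho$. By (9), it is within $\rho$ in $L^1$ of a variable whose $L^2$ norm is at most $C_\Delta$. Hence
$$4\rho\le\rho+\mathbb E[B;\ B\ge\rho]\le2\rho+C_\Delta\sqrt{\Pr(B\ge\rho)}.$$
So $\rho$ and $p=\Pr(B\ge\rho)$ are bounded below in terms of $\Delta$ alone. Theorem 5 with $\eta=p/6$ gives advantage at least $p/2$ from $O_\Delta(\sqrt{d\log d})$ texts. ∎

### Proof of Theorem 7

It suffices to obtain advantage $1-\beta-O(\eta)$. We choose $\varepsilon$ small and then $I$ large, both in terms of $\gamma$ and $\eta$.

**Step 1: keyed evidence forces movement.** The probability that the keyed detector fires while $P_\theta(Y)\le e^{2I/3}P_0(Y)$ is at most $e^{-I/3}$. Put
$$F=\{y:\bar P(y)\ge e^{I/3}P_0(y)\},\qquad\Lambda=P_\theta(Y)/\bar P(Y).$$
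Then $P_0(F)\le e^{-I/3}$. With probability at least $1-\beta-e^{-I/3}$, either $Y\in F$ or $\Lambda\ge e^{I/3}$.

The variable $\Lambda$ is the posterior density at $U$. Let $p_i=\nu(b_i=1\mid b_{<i})$, whose variance under $\nu$ is at most $\mathcal D_i(\nu)$. The chain rule for relative entropy and the bound $\mathrm{KL}\le\chi^2$ give
$$\mathbb E_\nu\log^+\Lambda\le1+\sum_i\frac{\mathbb E_\nu(p_i-\gamma)^2}{\gamma(1-\gamma)}\le1+\frac{\|m\|^2+\mathcal D}{\gamma(1-\gamma)}.$$

Let $E=\{\|m\|^2>\varepsilon I\}$. Theorem 3(b) with $z=\varepsilon I$, followed by Markov's inequality given $Y$, yields
$$\Pr(\Lambda\ge e^{I/3},\ Y\notin E)\le e^{-\varepsilon I}+3/I+C_\gamma\varepsilon\le\eta.$$
Consequently $\bar P(E\cup F)\ge1-\beta-2\eta$.

**Step 2: the test.** Take $f=b-\gamma\mathbf 1$ and $\psi=\mathbb I_E\sqrt{\varepsilon I}\,m/\|m\|^2$. Then
$$\langle f,\psi\rangle\ge\tfrac12\sqrt{\varepsilon I}\,\mathbb I_E-\zeta/\sqrt{\varepsilon I}.$$
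By Theorem 3(a), $\mathbb E\zeta\le64$. For $\varepsilon I\ge1$ we therefore have
$$B(U)\ge\tfrac12\sqrt{\varepsilon I}\,P_\theta(E)-R(U),\qquad\mathbb E|R|\le65.$$
Put $\rho=\eta\sqrt{\varepsilon I}/4$. For large $I$, we have $\rho\ge1$ and $\Pr(|R|>\rho)\le\eta$. Outside this event, $P_\theta(E)\ge\eta$ implies $B\ge\rho$.

Run the test of Theorem 5 on $O_{\gamma,\eta}(1+\sqrt{d/I})$ texts. Also reject if one further text lies in $F$. The false-positive rate is at most $2\eta$.

Discard the exceptional values of $U$, which have total probability at most $2\eta$. If $P_\theta(E)\ge\eta$, we reject with probability at least $1-\eta$. Otherwise we reject with probability at least $P_\theta(F)\ge P_\theta(E\cup F)-\eta$. Averaging over the key gives power at least $1-\beta-5\eta$. ∎

### Proof of Theorem 8

**(a)** Let $L=\lfloor\frac14\log_2d\rfloor$. Put $\theta_i=s_iR^{J_i}$, where $s_i$ is a uniform sign and $J_i\in\{0,\dots,L\}$ satisfies $\Pr(J_i\ge j)=2^{-j}$. All these variables are independent.

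The prompt specifies a uniform level $j\in\{1,\dots,L\}$ and a uniform set of $2^{j+1}$ coordinates. For each listed coordinate $i$, the base model emits a fair sign. The token $+1$ has label $i$ and strength $R^{1/2-j}$, and the token $-1$ has strength zero.

First let $R\to\infty$. The biased model then emits $s_i$ if $J_i\ge j$, and a fair sign otherwise. Hence
$$\mathrm{Adv}_{\rm key}=1-\mathbb E_j(1-2^{-j-1})^{2^{j+1}}\ge1-1/e>1/2.$$

Given $k$ prompts, the outputs belonging to different coordinates are independent under both hypotheses. Let $n_{ij}$ count the prompts of level at most $j$ that list $i$. Introduce an independent copy $(s_i',J_i')$. The chi-square divergence for coordinate $i$ is
$$\chi_i^2=\mathbb E(1+s_is_i')^{n_{i,J_i\wedge J_i'}}-1\le\sum_{j=1}^L4^{-j}\binom{n_{ij}}2\,2^{n_{ij}-2},$$
where $0^0=1$.

The count $n_{ij}$ is binomial with parameters $k$ and $p_j\le2^{j+2}/(Ld)$. For $k\le\sqrt{Ld}$ and large $d$, we have $kp_j\le1$, so
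$$\mathbb E\binom{n_{ij}}2 2^{n_{ij}-2}=\binom k2p_j^2(1+p_j)^{k-2}\le\frac e2(kp_j)^2.$$
The total relative entropy is thus at most $\sum_i\mathbb E\chi_i^2\le22k^2/(Ld)$. Pinsker's inequality gives $\mathrm{Adv}_k<4k/\sqrt{Ld}$. For larger $k$ this bound is trivial. Only finitely many strict inequalities are involved, so they persist for a sufficiently large finite $R$.

**(b)** Take $\lfloor d/(2n)\rfloor$ disjoint blocks, each consisting of $n$ disjoint pairs of tokens. The prompt selects a uniform block. The base model then emits a uniform token from each pair in that block.

Averaged over the key, the choices in distinct pairs are independent and fair. Given that the $k$ prompts select distinct blocks, the texts therefore have exactly their null law. Thus
$$\mathrm{Adv}_k\le\binom k2\Big/\Bigl\lfloor\frac d{2n}\Bigr\rfloor.$$

For the key holder, one pair has average Hellinger affinity $\omega=\omega(\gamma,\delta)<1$. The two errors of the likelihood-ratio test sum to at most $\omega^n$. Taking $n=\lceil I/\log(1/\omega)\rceil$ completes the proof. ∎
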